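# The price of non-banked motion: sharp orders of the path-following error for an underactuated spatial vehicle of limited agility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately a torpedo-like vehicle can follow a spatial path when its angular velocity and angular acceleration are bounded by $\Omega$ and $\Omega^2$, with $\Omega$ large. The vehicle is a rigid body with linear transversal damping $\rho$ and no added mass, started from a trimmed state. Its inputs are the attitude and an axial force with a sufficiently large fixed bound. It must keep its speed along the path in $[U_-,U_+]$ against an unknown Lipschitz force of magnitude at most $D$.

On a straight line of slope angle $\gamma$, the least worst-case error of non-banked motion has order $\Omega^{-6}$ if $D<\rho U_+\cos\gamma$, and order $\Omega^{-3}$ if $D>\rho U_+\cos\gamma$. Every bank limit below $90^\circ$ gives the same orders. With free attitude and reversible thrust, the threshold is $\rho U_+$ and the order above it is $\Omega^{-4}$. With a fixed pitch limit, the threshold is lower and the order above it is $\Omega^{-2}$. These lower bounds hold even if the force is known in advance, and noise-free position feedback attains them. The large-force orders are also exact, among causal controllers, on every smooth closed path without vertical tangents, provided that the bounds on the force and its rate are large enough.

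*Keywords:* path following, underactuated vehicle, performance limitation, non-banked motion, active disturbance rejection

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p,\ R,\ \omega$ | position, attitude, angular velocity |
| $\phi,\theta,\psi$ | roll, pitch, yaw |
| $F,\ A$ | axial force and its bound |
| $\tau^*,\ D,\ L$ | external force, bounds on its size and rate |
| $e,\ V$ | transversal error, speed along the path |
| $a,\ f,\ d$ | body axis, applied force and total disturbance in the path frame |
| $E(\Omega)$ | least worst-case ultimate error |

## 1. Introduction

Airships and underwater robots often produce thrust along one body axis only, so they must turn in order to reject a side force. The accuracy with which they follow a path therefore depends on how quickly they can turn and on which attitudes they may use.

Łakomy and Michałek [1] combined Vector Field Orientation with Active Disturbance Rejection (ADR) to steer such vehicles along non-parametrized paths. Their motion is non-banked, and the pitch angle stays in $(-\pi/2,\pi/2)$. Their Proposition 1 states that high gains make the position error arbitrarily small, locally, if the transversal damping is large and the disturbances are small. They suggest that these hypotheses are conservative [1, Remark 12], and they leave actuator limits aside. We ask how far the hypotheses can be relaxed, and what a given accuracy then costs.

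Small-disturbance hypotheses are common in this area. Marine path-following laws usually assume that the vehicle is faster than the current [2], and laws for thrust-propelled vehicles usually assume that the required force does not vanish [3]. Guidance in stronger wind is treated in [4]. The closest results known to us are those of Willebeek-LeMair and Woolsey [5, 6]. For unidirectional thrust, they prove that some references cannot be tracked exactly and that all can be tracked practically. Their angular acceleration is unbounded and their attitude is unrestricted, so the optimal error is not quantified. Aguiar, Hespanha and Kokotović [7] showed that freedom of timing removes the limitations caused by unstable zero dynamics. For a sampled double integrator with Lipschitz disturbances, the optimal error is cubic in the sampling time [8].

In this paper we find the optimal order of the error for four motion strategies, under the model and the thrust margin of Section 2. On straight lines we also find the exact disturbance level at which the order changes. Arbitrary accuracy turns out to be possible for every positive damping and every force bound. Past the threshold, however, the angular acceleration needed for an error $\varepsilon$ in non-banked motion grows as $\varepsilon^{-2/3}$ instead of $\varepsilon^{-1/3}$.

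The reason is that a strong tail wind forces the vehicle to brake while it keeps producing a side force. It must either reverse its thrust or turn around. An upright vehicle that turns around passes through a range of headings in which it can push to one side only, and a gust can exploit this. A vehicle that may fly inverted does better, by choosing between the two manoeuvres according to the current side force.

The constructions use several known tools. These are the Extended State Observer (ESO) [9] with the tuning used in [1], high-gain scaling [10], and the treatment of a force mismatch as a disturbance of the outer loop [5, 6]. Producing side forces by periodic inputs is classical [11]. The lower bounds rest on integration against test functions, as in Landau-type inequalities.

*Notation.* The Euclidean norm is $|\cdot|$. Positive constants $C,c$ may depend on the path and on $\rho,U_\pm,D,L,A,\bar\phi,\bar\theta$. They do not depend on $\Omega$, or on auxiliary parameters that have not yet been fixed. All statements concern sufficiently large $\Omega$, and $x\asymp y$ means $cy\le x\le Cy$. Bounds on derivatives hold almost everywhere. For $x\in\mathbb R^3$ we write $x_\perp=(x_2,x_3)$.

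## 2. Preliminaries

### 2.1. Model of the vehicle

Let $p$ be the position of the mass centre in a global frame whose third axis is vertical. The attitude is
$$R=[x^B\ y^B\ z^B]=R_z(\psi)R_y(\theta)R_x(\phi),\qquad|\theta|\le\pi/2.$$
As in [1, Proposition 1], the translational inertia is a scalar, which we normalize to one, and the sway and heave damping coefficients have a common value $\rho>0$. Sway and heave are not actuated. With linear damping, the translational dynamics are
$$\ddot p+\rho\dot p+\tau^*(t)=Fx^B. \tag{1}$$
Here $F=\tau_u+(\rho-\rho_u)u$, where $\tau_u$, $u$ and $\rho_u$ are the surge thrust, velocity and damping. We call $F$ the thrust.

**Assumption 1.** The external force satisfies $|\tau^*|\le D$ and is Lipschitz with constant $L$, where $D,L>0$.

**Assumption 2.** The inputs are a measurable $F(t)$ and an attitude $R(t)$ with Lipschitz angular velocity $\omega$. They satisfy
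$$|F|\le A,\qquad|\omega|\le\Omega,\qquad|\dot\omega|\le\Omega^2. \tag{2}$$

**Remark 1.** The rotational subsystem is fully actuated, and (2) corresponds to torques of order $\Omega^2$. Treating $R$ as an input amounts to assuming an ideal attitude servo. This makes the lower bounds independent of the rotational dynamics, but it is a restriction on the upper bounds.

We compare four motion strategies:

- **S1 (free):** no further constraint.
- **S2 (forward thrust):** $F\ge0$.
- **S3 (bank-limited):** $|\phi|\le\bar\phi$ for a fixed $\bar\phi\in[0,\pi/2)$. Non-banked motion is the case $\bar\phi=0$.
- **S4 (pitch-limited):** $|\theta|\le\bar\theta$ for a fixed $\bar\theta<\pi/2$.

### 2.2. Reference path

**Assumption 3.** The oriented path is a straight line or a smooth closed embedded curve. Its slope angle $\gamma$ satisfies $\bar\gamma:=\max|\gamma|<\pi/2$. In S4, $\bar\gamma<\bar\theta$.

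Fix a thin tube around the path. For $p$ in the tube, let $Q(p)=[q_1\ q_2\ q_3]$ be the frame at the nearest path point. Here $q_1$ is the tangent, $q_2$ is the horizontal normal, and $q_3=q_1\times q_2$ has a positive third component. Let $e(p)=(e_2,e_3)$ be the coordinates of the offset along $q_2,q_3$.

Thus $e=0$ is a non-parametrized description of the path, and $|e|$ is the distance to it. The level-surface error of [1] is comparable to $|e|$ when the surfaces are uniformly regular and transversal. Put
$$V=q_1\cdot\dot p,\qquad a=Q^\top x^B,\qquad f=Fa,$$
$$G(p,\dot p)=\big((\partial q_1\,\dot p)\cdot\dot p,\ \partial^2e[\dot p,\dot p]\big)\in\mathbb R^3 .$$
Fix speeds $0<U_-<U_+$. Let $G_0$ be the supremum of $|G|$ over the tube and $|\dot p|\le2U_+$, and let $\bar D=D+G_0$. On a line, $G_0=0$.

**Assumption 4.** $A>2(\bar D+\rho U_+)$. In S4 also $A\ge16\bar D/\bar\beta$, where $\bar\beta=\min\{\pi/4,\bar\theta-\bar\gamma\}$.

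### 2.3. Control objectives

A motion has accuracy $\varepsilon$ if, for all sufficiently large $t$,
$$|e(t)|\le\varepsilon,\qquad U_-\le V(t)\le U_+. \tag{3}$$
The speed window expresses the speed assignment of [1] with an arbitrary fixed tolerance.

A controller is a deterministic causal rule, so the closed-loop motion up to time $t$ is determined by $\tau^*$ up to time $t$. The problem is local, as in [1]. We let the designer choose the initial state as a function of $\tau^*(0)$.

For a given strategy, $E(\Omega)$ is the infimum of those $\varepsilon$ for which some controller respects (2) and the strategy, and has accuracy $\varepsilon$ for every force allowed by Assumption 1.

## 3. The design of order-optimal controllers

Each controller is a cascade. An ADR loop computes a force command $v$ from position measurements. An allocator then turns $v$ into $F$ and $R$.

### 3.1. Force-level ADR controller

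Let $\zeta$ be a measured error, specified below, and let $k>0$ be a bandwidth. The ESO and the command filter are
$$\begin{aligned}
\dot{\hat\zeta}_1&=\hat\zeta_2+3k(\zeta-\hat\zeta_1),\\
\dot{\hat\zeta}_2&=v-\hat d+3k^2(\zeta-\hat\zeta_1),\\
\dot{\hat d}&=-k^3(\zeta-\hat\zeta_1),\\
\ddot v&=-4k\dot v-6k^2(v-\hat d)-4k^3\hat\zeta_2-k^4\zeta .
\end{aligned}\tag{4}$$

### 3.2. Attitude-level allocators

Put $T=K/\Omega$. A large constant $K$ and a small constant $c_k$ will be fixed in the proof of Lemma 3. Once $x^B(t)$ is chosen, we complete it to $R(t)$ in one of two ways. The *non-banked lift* sets $\phi=0$. The *free lift* sets $\omega=x^B\times\dot x^B$ in the global frame.

In the first two allocators, $p_d(t)$ moves along the path at a constant speed $U\in(U_-,U_+)$, and $\zeta=p-p_d\in\mathbb R^3$.

**Direct allocator (weak forces).** Take $k=c_k\Omega^2$, $F=|v|$ and $x^B=v/|v|$. Use the free lift in S1 and S2, and the non-banked lift in S3 and S4.

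**Sampled allocator (S2, S3).** Take $k=c_k\Omega$. Start with a non-vertical, nonzero vector $v_0$ within distance $T$ of $v(0)$. At time $jT$, choose $v_{j+1}$ within distance $T$ of $v(jT)$ and outside the vertical plane through $0$ and $v_j$. The segment $[v_j,v_{j+1}]$ then misses the vertical axis. During $[jT,(j+1)T]$, move $Fx^B$ along this segment as in Lemma 2 below.

**Relay allocator (S1, S4).** Here $\zeta,v\in\mathbb R^2$. Put $F_0=A/2$ and choose the parameters as follows.

- In S1, take $r=\Omega^{-2/3}$, $k=c_k\Omega^{4/3}$, $\bar\beta=\pi/4$ and the free lift.
- In S4, take $r=2\bar D$, $k=c_k\Omega$, $\bar\beta$ from Assumption 4 and the non-banked lift.

The vehicle cruises with $f=(\sigma F_0,v)$ and $a=\pm f/|f|$, where $\sigma=\pm1$. Initially $a_1>0$, and afterwards all signs are fixed by continuity of $a$. The speed is estimated by $\hat V=q_1\cdot\dot\xi$, where $\dot\xi=k(p-\xi)$.

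Let $U_1<U_2$ trisect the speed window. A manoeuvre that changes $\sigma$ starts when $\hat V$ reaches $U_2$ with $\sigma=1$, or reaches $U_1$ with $\sigma=-1$. Call its starting time $t_0$. During the manoeuvre,
$$h=\Big(\cos\beta,\ \frac{\sin\beta}{\tilde r}\,v\Big),\qquad a=\pm\frac h{|h|},\qquad f=\mu\,(\tilde r\cot\beta,\ v). \tag{5}$$
Note that $f$ is parallel to $a$. The angle $\beta$ starts at $\beta_0=\sigma\arctan(\tilde r/F_0)$. It moves in steps of duration $T$, each following the profile $S(s)=\sin^2(\pi s/2)$, $s\in[0,1]$.

*Flip.* In S1, if $|v(t_0)|\ge r/2$, take $\tilde r=|v(t_0)|$ and $\mu=1$. Make the single step $\beta_0\to\sigma\pi-\beta_0$.

*Reversal.* In all other cases take $\tilde r=r$ and make the three steps
$$\beta_0\to\sigma\bar\beta\to-\sigma\bar\beta\to-\beta_0 .$$
The angle crosses zero at $t_1=t_0+3T/2$, where $\cot\beta$ is infinite, so the thrust must be cut there. Let $\chi$ be the even $C^1$ function supported in $[-2,2]$ with $\chi''=-1$ for $|s|<1$ and $\chi''=1$ for $1<|s|<2$. Then $|\chi|,|\chi'|\le1$. Set
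$$\delta=\frac{rT}{\bar\beta F_0},\qquad \mu=1+\chi''\Big(\frac{t-t_1}\delta\Big),\qquad \zeta=e-\delta^2\chi\Big(\frac{t-t_1}\delta\Big)v_*, \tag{6}$$
where $v_*=v(t_1-2\delta)$, and let $f=0$ whenever $\mu=0$. The thrust is thus doubled, cut, and doubled again. Outside these pulses, $\zeta=e$.

## 4. The main result and accuracy analysis

### 4.1. Error dynamics

Differentiating $e(p)$ and $V$ along (1) gives
$$\ddot e+\rho\dot e=f_\perp-d_\perp+w_0,\qquad \dot V+\rho V=f_1-d_1, \tag{7}$$
where $d=Q^\top\tau^*-G(p,\dot p)$ is the total disturbance and
$$w_0=\big(\partial e-[q_2\ q_3]^\top\big)(Fx^B-\tau^*).$$
The first factor vanishes on the path, so $|w_0|\le C|e|$.

Each allocator leads to an equation
$$\ddot\zeta+\rho\dot\zeta=v-d_\zeta+w. \tag{8}$$
For the first two, $d_\zeta=\tau^*+\ddot p_d+\rho\dot p_d$ and $w=Fx^B-v$. For the relay, $d_\zeta=d_\perp$, and (5)–(7) give
$$w=\chi''\,(v-v_*)-\rho\delta\chi'\,v_*+w_0. \tag{9}$$
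The scaled state of the loop (4), (8) is
$$X=\big(k^3\zeta,\ k^2\dot\zeta,\ k(v-d_\zeta),\ \dot v,\ k^3(\zeta-\hat\zeta_1),\ k^2(\dot\zeta-\hat\zeta_2),\ k(\hat d-d_\zeta)\big).$$

### 4.2. Statement of the main result

**Proposition 1.** *Let Assumptions 1–4 hold, and let $D^*$ and $n$ be given by the table.*

| Strategy | Threshold $D^*$ on a line | Exponent $n$ |
|---|---|---|
| S1, free | $\rho U_+$ | 4 |
| S2, forward thrust | $\rho U_+$ | 3 |
| S3, non-banked or bank-limited | $\rho U_+\cos\gamma$ | 3 |
| S4, pitch-limited | $\rho U_+\sin(\bar\theta-\bar\gamma)$ | 2 |

*(a) On a straight line,*
$$E(\Omega)\asymp\begin{cases}\Omega^{-6},&D<D^*,\\ \Omega^{-n},&D>D^*.\end{cases}$$
*For each large $\Omega$, a single force imposes the lower bound on all motions, whatever their initial state and their knowledge of that force.*

*(b) On a closed path, $E(\Omega)\le C\Omega^{-n}$ for all $D$ and $L$. If $D>\rho U_++G_0$ and $L\ge L_0$, then $E(\Omega)\asymp\Omega^{-n}$. The constant $L_0$ depends only on the path and on $\rho,U_+,D,A$.*

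*The upper bounds are attained by the controllers of Section 3.*

**Remark 2.** The controllers for S3 have $\phi=0$, $|\theta|<\pi/2$ and $F>0$. Thus neither reverse thrust nor free attitude alone improves the order $\Omega^{-3}$ on a line with $D>\rho U_+$, whereas the two together do.

**Remark 3.** Suppose that $D>\rho U_+\cos\gamma$ on a line. The lower bound for S4 does not use Assumption 4, so it applies to every $\bar\theta\in(\bar\gamma,\pi/2)$. Any family of controllers with error $o(\Omega^{-2})$ can therefore be driven arbitrarily close to the vertical attitude, where the Euler-angle kinematics used in [1] are singular.

### 4.3. Proof of Proposition 1

The proof consists of six lemmas. The first three give the upper bounds.

**Lemma 1.** *For each $\bar L$ there is $C_1\ge2$ with the following property for all large $k$. If $|X(0)|\le1$, and if $|\dot d_\zeta|\le\bar L$ and $|w|\le1/k$ on $[0,t]$, then $|X|\le C_1/2$ on $[0,t]$. Moreover, $|X|\le C_1$ implies*
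$$|\zeta|\le\frac{C_1}{k^3},\quad|\dot\zeta|\le\frac{C_1}{k^2},\quad|v-d_\zeta|\le\frac{C_1}k,\quad|\dot v|\le C_1,\quad|\ddot v|\le25C_1k. \tag{10}$$

**Lemma 2.** *Let a segment in $\mathbb R^3$ miss the vertical axis, and let $T>0$. Then $Fx^B$ can be moved along the whole segment in time $T$ with $F>0$, $\phi=0$, $|\theta|<\pi/2$, with $\omega=0$ at both ends, and with $|\omega|\le C/T$ and $|\dot\omega|\le C/T^2$. The constant $C$ is absolute.*

**Lemma 3.** *Suppose that $|X(0)|\le1$ and that the initial attitude and its rate are those prescribed by the allocator. For the relay, suppose also that $V(0)=(U_-+U_+)/2$ and $|\dot\xi(0)-\dot p(0)|\le1/k$. For suitable $K,c_k,U$, each allocator respects (2) and its strategies, and satisfies (3) for all $t\ge0$ with*

1. *$\varepsilon=C\Omega^{-6}$ for the direct allocator, on a line with $D<D^*$;*
2. *$\varepsilon=C\Omega^{-3}$ for the sampled allocator;*
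3. *$\varepsilon=C\Omega^{-4}$ in S1 and $\varepsilon=C\Omega^{-2}$ in S4 for the relay.*

For the lower bounds, put $D^\circ=D-G_0$ and $L^\circ=\min\{L,1\}$. A *test disturbance* is a function $d^\circ(t)$ with $|d^\circ|\le D^\circ$ and Lipschitz constant $L^\circ$. A motion *withstands $d^\circ$ with accuracy $\varepsilon$* if, on some half-line of times, it satisfies (3) and $|d-d^\circ|\le C_2\varepsilon$. The constant $C_2$ is supplied by the next lemma.

**Lemma 4.** *There are $C_2$ and $L_0$ with the following property. Let the path be a line, or let it be closed with $D^\circ>0$ and $L\ge L_0$. If a controller guarantees a sufficiently small accuracy $\varepsilon$, then every test disturbance is withstood with accuracy $\varepsilon$ by one of its motions.*

We say that *order $m$ is obstructed* in a strategy if there is $c_\varepsilon>0$ such that, for every large $\Omega$, some test disturbance is withstood with accuracy $c_\varepsilon\Omega^{-m}$ by no motion of that strategy.

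**Lemma 5.** *If $D^\circ>0$, order 6 is obstructed in every strategy. If $D^\circ>\rho U_+$, order 4 is obstructed in S1 and order 3 in S2.*

**Lemma 6.** *Let $D>D^*$ on a line, or let $D^\circ>\rho U_+$ on a closed path. Then order 3 is obstructed in S3 and order 2 in S4.*

The initial conditions of Lemma 3 can be met when $\tau^*(0)$ is known, which gives all the upper bounds. Lemmas 4–6 give the lower bounds. On a line, $Q$ is constant, and the force $\tau^*=Qd^\circ$ yields $d=d^\circ$ for every motion. This proves the last assertion of (a). ∎

### 4.4. Proofs of Lemmas 1–6

*Proof of Lemma 1.* Put $W=kw-\rho X_2/k$. Equations (4) and (8) give
$$\begin{aligned}
&\dot X_1/k=X_2,\qquad \dot X_2/k=X_3+W,\qquad \dot X_3/k=X_4-\dot d_\zeta,\\
&\dot X_4/k=-X_1-4X_2-6X_3-4X_4+4X_6+6X_7,\\
&\dot X_5/k=X_6-3X_5,\qquad \dot X_6/k=X_7-3X_5+W,\qquad \dot X_7/k=-X_5-\dot d_\zeta .
\end{aligned}$$
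With $W$ and $\dot d_\zeta$ regarded as inputs, the state matrix $H$ is block triangular. Its characteristic polynomial in each coordinate is $(s+1)^4(s+1)^3$. Let $H^\top P+PH=-I$. Then
$$k^{-1}\tfrac{d}{dt}X^\top PX\le-(1-C/k)|X|^2+C(1+\bar L)|X| .$$
For large $k$ this bounds $|X|$ by a constant that depends only on $\bar L$. The estimates (10) follow from the definition of $X$ and the equation for $X_4$. ∎

*Proof of Lemma 2.* See Appendix A. ∎

*Proof of Lemma 3.* For the first two allocators, $d_\zeta$ has a Lipschitz constant independent of $\Omega$. Also $|\ddot p_d|\le G_0$, so $|d_\zeta|\le\bar D+\rho U_+$. If $|w|\le1/k$, then (10) gives $|F|\le A$, $|e|\le C_1k^{-3}$ and $V=U+o(1)$. It remains to check $w$ and the attitude.

*Direct allocator.* Here $w=0$. Write $D^*=\rho U_+\sin\beta^*$, where $\beta^*$ equals $\pi/2$, $\pi/2$, $\pi/2-\bar\gamma$ and $\bar\theta-\bar\gamma$ in S1–S4, respectively. Choose $U$ and $D'$ with $D<D'<\rho U\sin\beta^*$.

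By (10), $v$ stays in the closed ball of radius $D'$ about $\rho Uq_1$. Every vector in this ball is nonzero and makes an angle less than $\beta^*$ with $q_1$. Hence the strategy is respected, and $v/|v|$ is smooth on the ball. In S3 and S4, so is its non-banked lift. By (10), $|\omega|\le C$ and $|\dot\omega|\le Ck$, which gives (2) for small $c_k$.

*Sampled allocator.* Lemma 2 gives (2) for large $K$. As long as $|X|\le C_1$, both ends of the current segment lie within $(2C_1+1)T$ of $v(t)$. Hence $|w|\le(2C_1+1)T\le1/k$ for small $c_k$. By Lemma 1, $|X|$ never reaches $C_1$.

*Relay allocator.* If $p$ is in the tube, $|\dot p|\le2U_+$ and $|F|\le A$, then $|d|\le\bar D$. In that case $\ddot p,\dot V,\dot Q,\ddot Q$ and $\dot d$ are also bounded independently of $\Omega$. Let $\bar L$ be this bound on $\dot d$, and take $C_1$ from Lemma 1.

Consider the maximal initial interval on which $p$ is in the tube, $|\dot p|\le2U_+$, $V\in[U_-,U_+]$ and $|X|\le C_1$. On it, $|v|\le\bar D+o(1)<F_0$. During a manoeuvre, $v$ changes by at most $3C_1T=o(r)$. Therefore $\tilde r/2\le|v|\le2\tilde r$ during a flip, and $|v|\le r$ during a reversal. We check four properties on this interval.

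(i) *Thrust.* We have $4r\le\bar\beta F_0$. Hence, in a reversal, $|\beta_0|\le\bar\beta$ and $2\delta\le T/2$, so the pulse lies within the middle step. In a flip, and in the outer steps of a reversal, $|\cot\beta|\le|\cot\beta_0|$, which gives $|f_1|\le F_0$. In the middle step,
$$|\beta|=\bar\beta\,|\sin(\pi(t-t_1)/T)|\ge2\bar\beta|t-t_1|/T .$$
Thus $r|\cot\beta|\le F_0/2$ wherever $\mu\neq0$. Since $\mu\le2$, we always have $|f_1|\le F_0$ and $|f_\perp|\le F_0$. So $|F|<A$.

(ii) *Attitude.* In both manoeuvres $1/2\le|h|\le2$ and $\tilde r\ge r/2$. Differentiating (5) and using (10), we obtain
$$|\dot x^B|\le C\Big(\frac1T+\frac1r\Big),\qquad|\ddot x^B|\le C\Big(\frac1{T^2}+\frac1{r^2}+\frac kr\Big).$$
The same bounds hold in cruise, where $|f|\ge F_0$. The pieces join in a $C^1$ manner because $\dot\beta=0$ at the ends of each step.

In S4 there are no flips, and $x^B$ stays within the angle $\bar\beta$ of $q_1$. Hence $|\theta|\le\bar\gamma+\bar\beta\le\bar\theta$, and the non-banked lift is smooth on this band. In both strategies, $|\omega|\le C|\dot x^B|$ and $|\dot\omega|\le C(|\ddot x^B|+|\dot x^B|^2)$. Since $1/r=o(\Omega)$ and $k/r\le c_k\Omega^2$, the limits (2) hold for large $K$ and small $c_k$.

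(iii) *Force mismatch.* By (6), (9) and (10),
$$|e|\le C_1k^{-3}+\delta^2r,\qquad|\dot e|\le C_1k^{-2}+\delta r,\qquad|w|\le C(\delta+|e|).$$
In S1, $\delta=O(\Omega^{-5/3})$, so $|w|=o(1/k)$ and $|e|=O(\Omega^{-4})$. In S4, $\delta\le K/(4\Omega)$, so $|e|=O(\Omega^{-2})$, and $|w|\le1/k$ once $c_kK$ is small. Lemma 1 gives $|X|\le C_1/2$.

(iv) *Speed.* Since $\ddot\xi=k(\dot p-\dot\xi)$, we have $|\hat V-V|\le C/k$. In cruise, $\sigma\dot V\ge F_0-\bar D-\rho U_+>0$, and a manoeuvre changes $V$ by $O(T)$. By induction, each manoeuvre takes place within $o(1)$ of one switching level, and the next cruise moves $V$ monotonically to the other. Hence $V\in[U_1-o(1),U_2+o(1)]$ and $|\dot p|=V+o(1)$.

All the conditions that define the maximal interval hold with a margin, so that interval is $[0,\infty)$. ∎

*Proof of Lemma 4.* On a line, take $\tau^*=Qd^\circ$.

On a closed path, let $\Xi(p,\dot p)\in[0,1]$ be a smooth cutoff supported where $p$ is in the tube and $|\dot p|<2U_+$. Let it equal one when $p$ is in a thinner tube and $|\dot p|\le3U_+/2$. Define
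$$\tau^*(t)=\min\{1,t\}\;\Xi\,Q\,\big(d^\circ(t)+G\big),$$
where $\Xi,Q,G$ are evaluated at the state at time $\max\{t-\varepsilon,0\}$. Since $\tau^*(0)=0$ and the controller is causal, this defines $\tau^*$ successively on intervals of length $\varepsilon$.

We have $|\tau^*|\le D^\circ+G_0=D$. On the support of $\Xi$, $|\ddot p|\le A+D+2\rho U_+$. Hence $\tau^*$ has a Lipschitz constant $L_0$ that depends only on the path and on $\rho,U_+,D,A$. So $\tau^*$ is admissible, and (3) holds eventually.

By (1), eventually $|\dot p|\le1+(A+D)/\rho$, and then $|\ddot p|,|\ddot e|\le C$. Taylor's formula on intervals of length $\sqrt\varepsilon$ gives $|\dot e|\le C\sqrt\varepsilon$. Thus eventually $\Xi=1$, and $d-d^\circ$ is due only to the delay. This gives $|d-d^\circ|\le C_2\varepsilon$. ∎

*Estimates common to Lemmas 5 and 6.* Suppose that a motion withstands $d^\circ$ with accuracy $\varepsilon\le\Omega^{-2}$. All times below lie in the corresponding half-line, which we shorten so that $|\dot p|,|\ddot p|\le C$ on it. Then (2) gives
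$$|\dot a|\le2\Omega,\qquad|\ddot a|\le3\Omega^2 .$$

*Averages.* Fix a smooth $\kappa\ge0$ supported in $(0,1)$ with unit integral. For an interval $J$ of length $\ell$, let $\kappa_J$ be its rescaling to $J$ with unit integral. Put
$$\langle x\rangle_J=\int\kappa_Jx\,dt,\qquad[x]_J=\ell^2\int\ddot\kappa_Jx\,dt .$$
Let $g$ be scalar with $|g^{(i)}|\le M\Lambda^i$ for $i=0,1,2$, where $\Lambda\ge\max\{1,1/\ell\}$. Multiply the first equation of (7) by $\kappa_Jg$ or by $\ell^2\ddot\kappa_Jg$, and integrate by parts until no derivative falls on $e$. For $j=2,3$ this gives
$$|\langle g(f_j-d_j^\circ)\rangle_J|+|[g(f_j-d_j^\circ)]_J|\le C\varepsilon M\Lambda^2 . \tag{11}$$

*A side force prevents reversals.* Suppose that $d_3^\circ\ge r>0$ and $\varepsilon\le cr^3\Omega^{-2}$ with $c$ small. We claim that
$$|a_3|\ge r/(4A)\quad\text{at all times.} \tag{12}$$
If this failed at $t_0$, then $|f_3|\le r/2$ on $J=[t_0,t_0+r/(8A\Omega)]$. Estimate (11) with $g=1$ would give $r/2\le C\varepsilon\Omega^2/r^2$, a contradiction.

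Consequently $\bar F=d_3^\circ/a_3$ has a constant sign, and $r\le|\bar F|\le4AD/r$. Put $\bar f=\bar Fa$. Since $f-\bar f=(f_3-d_3^\circ)a/a_3$, we may apply (11) to the components of $a/a_3$ and obtain
$$|\langle f-\bar f\rangle_J|\le\frac{C\varepsilon}r\Big(\frac\Omega r+\frac1\ell\Big)^2 . \tag{13}$$

*Sweeps force braking.* Let $\nu$ be a constant unit vector with $\nu_1\ge0$. Let $d^\pm$ satisfy, for some $c_0>0$,
$$\nu\cdot d^-+\rho U_+\nu_1\le-2c_0,\qquad\nu\cdot d^++\rho U_-\nu_1\ge2c_0 . \tag{14}$$
A *sweep* rests alternately at $d^+$ and $d^-$ on intervals $J^\pm$ of length $\ell_0\ge1$. Between rests it moves linearly at speed $L^\circ/2$. A *gust* of frequency $\lambda\ge\Omega$ is the function
$$\frac{L^\circ}{2\lambda}\,(0,\sin\lambda t,0).$$
If $|d^\pm|$ stay below $D^\circ$ by a fixed margin, a sweep plus a gust is a test disturbance.

Suppose that $d^\circ$ differs from a sweep by $O(1/\Omega)$. By (7) and (11),
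$$\langle\nu\cdot f\rangle_{J^\pm}=\nu\cdot d^\pm+\nu_1\big(\rho\langle V\rangle_{J^\pm}+\langle\dot V\rangle_{J^\pm}\big)+o(1).$$
Integration by parts gives $|\langle\dot V\rangle_{J^\pm}|\le C/\ell_0$. We fix $\ell_0$ large in terms of $c_0$, and obtain
$$\pm\langle\nu\cdot f\rangle_{J^\pm}\ge c_0 . \tag{15}$$

If $D^\circ>\rho U_+$, fix $D_1\in(\rho U_+,D^\circ)$. The *standard sweep of height $r$*, for small $r\ge0$, has
$$\nu=(1,0,0),\qquad d^+=(0,0,r),\qquad d^-=(-D_1,0,r).$$
Its constants $c_0$ and $\ell_0$ do not depend on $r$.

*Proof of Lemma 5.* Suppose first that $d_3^\circ\equiv r>0$ and $d_2^\circ=\frac{L^\circ}{2\lambda}\sin\lambda t$. Given $t_0$, let $J$ be the next half-period on which $d_2^\circ\ge0$. On $J$ we have $|a-a(t_0)|\le C\Omega/\lambda$.

Underactuation gives $a_3f_2-a_2f_3=0$. By (11), therefore,
$$|\langle a_3d_2^\circ-ra_2\rangle_J|+|[a_3d_2^\circ-ra_2]_J|\le C\varepsilon\lambda^2 .$$
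By scaling, $\langle d_2^\circ\rangle_J=c/\lambda$. Integration by parts gives
$$[d_2^\circ]_J=-\pi^2\langle d_2^\circ\rangle_J,\qquad|[a_2]_J|=\ell^2|\langle\ddot a_2\rangle_J|\le C\Omega^2/\lambda^2 .$$
Using the second average for $a_3$ and the first for $a_2$, we find that at every $t_0$
$$|a_3|\le C\Big(\varepsilon\lambda^3+\frac{\Omega+r\Omega^2}\lambda\Big),\qquad|a_2|\le C\Big(\frac{1+\varepsilon\lambda^3}{r\lambda}+\frac\Omega\lambda\Big). \tag{16}$$

*Order 6.* Let $d^\circ$ be $(0,0,r)$ plus a gust, with $r=D^\circ/2$ and $\lambda=N\Omega^2$. For $\varepsilon=c_\varepsilon\Omega^{-6}$, (16) gives $|a_3|\le C(c_\varepsilon N^3+1/N)$. This contradicts (12) if we choose $N$ large and then $c_\varepsilon$ small.

*Order 4 in S1.* Let $d^\circ$ be the standard sweep of height $r=\Omega^{-2/3}$ plus a gust with $\lambda=N\Omega^{4/3}$. Let $\varepsilon=c_\varepsilon\Omega^{-4}=c_\varepsilon r^3\Omega^{-2}$. By (16),
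$$|a_3|\le C(c_\varepsilon N^3+1/N),\qquad|a_2|=o(1).$$
For $N$ large and then $c_\varepsilon$ small, both are below $1/2$, so $a_1$ never vanishes. By (12), neither does $a_3$. Hence $\bar f_1=ra_1/a_3$ has a constant sign. But (13) and (15) give $\pm\langle\bar f_1\rangle_{J^\pm}\ge c_0-Cc_\varepsilon>0$, a contradiction.

*Order 3 in S2.* Add the rotating gust $\frac{L^\circ}{2\lambda}(0,\sin\lambda t,\cos\lambda t)$, with $\lambda=8\pi\Omega$, to the standard sweep of height zero. Since $F\ge0$, (15) shows that $a_1(t_0)=0$ for some $t_0$. Then $b=a_\perp(t_0)$ is a unit vector.

On $[t_0,t_0+1/(2\Omega)]$ we have $b\cdot a_\perp\ge0$, and so $b\cdot f_\perp\ge0$. This interval lasts two gust periods, so it contains a half-period $J$ on which $b\cdot d_\perp^\circ\le0$. By (11),
$$c/\Omega\le\langle b\cdot(f_\perp-d^\circ_\perp)\rangle_J\le C\varepsilon\Omega^2 .$$
This is impossible for $\varepsilon=c_\varepsilon\Omega^{-3}$ with $c_\varepsilon$ small. ∎

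*Proof of Lemma 6.* Measure $\psi$ from the heading of $q_1$. For an angle $\vartheta$, put $\nu_\vartheta=(\sin(\vartheta-\gamma),\,0,\,-\cos(\vartheta-\gamma))$. Then
$$a_2=\cos\theta\sin\psi,\qquad\nu_\vartheta\cdot a=\sin\vartheta\cos\theta\cos\psi+\cos\vartheta\sin\theta . \tag{17}$$
In S4, let $\varepsilon=c_\varepsilon\Omega^{-2}$ and let $d^\circ$ be the sweep chosen in Step 1. In S3, let $\varepsilon=c_\varepsilon\Omega^{-3}$ and add to that sweep a gust of frequency $\lambda=4\pi/\ell_1$, where
$$\ell_1=\frac{(\pi/2-\bar\phi)\cos\bar\phi}{2\Omega}.$$

*Step 1: choice of the sweep.* We choose a sweep with zero second component and with third component at least a fixed $r>0$. We choose it so that, at some times $t^\pm$,
$$\pm(\nu_\vartheta\cdot\bar f)(t^\pm)\ge c_1 \tag{18}$$
for a fixed $c_1>0$.

On a line, we may assume $\gamma\ge0$, because reflection in a horizontal plane preserves the strategies. In S3 take $\vartheta=\pi/2$. In S4 take $\vartheta\in(\bar\theta,\pi/2)$ close to $\bar\theta$. In both cases there is $D_1$ with $\rho U_+\sin(\vartheta-\gamma)<D_1<D$.

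Let $d^-=-D_1\nu_\vartheta+(0,0,r')$ with $r'>0$ small, and let $d^+$ be a small positive multiple of $d^-$. Then (14) holds with $\nu=\nu_\vartheta$, and $r=d_3^+>0$. For small $c_\varepsilon$, (13) and (15) give (18).

On a closed path, take $\vartheta=\pi/2$ and the standard sweep of a fixed small height $r\le(c_0/4)\cos\bar\gamma$. By (13) and (15), $\pm\bar f_1(t^\pm)\ge c_0/2$ at some times $t^\pm$. Since $\nu_{\pi/2}\cdot\bar f=\bar f_1\cos\gamma-r\sin\gamma$, (18) follows.

*Step 2: the body axis stays near the vertical plane through the tangent.* Fix $\eta\in(0,1/2)$. If $|a_2(t_0)|\ge2\eta$, then on $J=[t_0,t_0+\eta/(2\Omega)]$ the function $\bar f_2$ has one sign and $|\bar f_2|\ge r\eta$. Estimates (11) and (13) give
$$r\eta\le C\varepsilon\Omega^2/\eta^2+C/\Omega .$$
This fails when $c_\varepsilon$ is small in terms of $\eta$ and $\Omega$ is large. Hence $|a_2|<2\eta$ at all times.

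*Step 3: the pitch limit.* By (18) and the constant sign of $\bar F$, the function $\nu_\vartheta\cdot a$ vanishes at some time. At that time (17) gives
$$|\sin\theta|=\sqrt{1-a_2^2}\,\sin\vartheta .$$
For small $\eta$ this exceeds $\sin\bar\theta$, which is impossible in S4.

*Step 4: the bank limit.* The angle $\psi$ can change arbitrarily fast near the vertical attitude, so we follow $y^B$ instead. Its horizontal projection is
$$\cos\phi\,(-\sin\psi,\cos\psi)+\sin\phi\sin\theta\,(\cos\psi,\sin\psi),$$
and has length at least $\cos\bar\phi$. Write it as a positive multiple of $(-\sin\tilde\psi,\cos\tilde\psi)$ with $\tilde\psi$ continuous. Then
$$|\psi-\tilde\psi|\le\bar\phi\pmod{2\pi},\qquad|\dot{\tilde\psi}|\le2\Omega/\cos\bar\phi . \tag{19}$$

Suppose that $\cos\tilde\psi$ never vanishes, and let $\sigma$ be its sign. By (19), $\sigma\cos\psi\ge-\tan\bar\phi\,|\sin\psi|$. With (17) and Step 2, this gives
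$$\sigma\,\nu_{\pi/2}\cdot a\ge-2\eta\tan\bar\phi .$$
Since $\bar F$ is bounded and has one sign, one of the two functions $\pm\nu_{\pi/2}\cdot\bar f$ never exceeds $C\eta$. This contradicts (18) for small $\eta$.

Hence $\cos\tilde\psi(t_0)=0$ for some $t_0$. By (19), $\sin\psi$ does not change sign on $[t_0,t_0+\ell_1]$, and neither does $\bar f_2=\bar F\cos\theta\sin\psi$. This interval lasts two gust periods. It therefore contains a half-period $J$ on which $d_2^\circ\bar f_2\le0$. By (11) and (13),
$$c/\Omega\le|\langle d_2^\circ\rangle_J|\le|\langle\bar f_2-d_2^\circ\rangle_J|\le C\varepsilon\Omega^2=Cc_\varepsilon/\Omega .$$
This is false for small $c_\varepsilon$. ∎

## 5. Numerical illustration

We evaluate the thresholds for the simulated vehicle of [1], whose transversal damping is $10$ N s/m. Take $U_+=0.25$ m/s, somewhat above the speed $0.2$ m/s of simulation (B) there, and take $\bar\theta=60^\circ$.

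| Strategy | $D^*$, level line | $D^*$, slope $30^\circ$ | Order of $\Omega^2$ needed for error $\varepsilon$ when $D>D^*$ |
|---|---|---|---|
| S1 | 2.50 N | 2.50 N | $\varepsilon^{-1/2}$ |
| S2 | 2.50 N | 2.50 N | $\varepsilon^{-2/3}$ |
| S3 | 2.50 N | 2.17 N | $\varepsilon^{-2/3}$ |
| S4 | 2.17 N | 1.25 N | $\varepsilon^{-1}$ |

Below the thresholds the order is $\varepsilon^{-1/3}$. The force applied in simulation (B) of [1] has a component of amplitude $4$ N. That waveform need not be a worst case, but its magnitude exceeds every threshold in the table.

## 6. Conclusions

For the model (1) with enough thrust, arbitrarily accurate non-banked path following requires neither large damping nor small disturbances. On a straight line, the ratio $D/(\rho U_+\cos\gamma)$ instead decides what accuracy costs. When it crosses one, the optimal error changes from order $\Omega^{-6}$ to order $\Omega^{-3}$, and no observer or preview of the force can prevent this. Free attitude combined with reverse thrust achieves order $\Omega^{-4}$ or better, while a fixed pitch margin leaves order $\Omega^{-2}$.

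We have not determined the behaviour at $D=D^*$, the optimal constants, or the exact thresholds on curved paths. The upper bounds are local, and they assume noise-free measurements and an ideal attitude servo. The relay allocator also switches the thrust instantaneously, which real propellers cannot do [12]. These practical effects can only increase the attainable error, so the lower bounds remain valid in their presence.

## Appendix A. Non-banked motion along a force segment

We prove Lemma 2. The difficulty is uniformity as the segment approaches the vertical axis. It is resolved by a quadratic change of parameter, a device familiar from Yomdin's parametrization method [13].

By scaling, take $T=1$. If the endpoints are parallel, only $F$ has to change. Otherwise the directions of the points of the segment form an arc of a great circle. The arc is shorter than $\pi$, misses the poles, and each of its points determines $F>0$. For $\phi=0$,
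$$|\omega|^2=\dot\psi^2+\dot\theta^2,\qquad|\dot\omega|^2=\ddot\psi^2+\ddot\theta^2+\dot\psi^2\dot\theta^2 .$$
It therefore suffices to traverse the arc from rest to rest with bounded first and second derivatives of $(\psi,\theta)$.

If the great circle is vertical, then $\psi$ is constant and we move $\theta$ with the profile $S$. Otherwise, after a shift of $\psi$, the circle is $\tan\theta=m\sin\psi$ with $m\ge0$. The arc meets at most three quarter-periods of $\psi$, and by symmetry it suffices to treat $\psi\in[0,\pi/2]$. If $m\le2$, then $\theta$ is a function of $\psi$ with uniformly bounded first two derivatives.

If $m>2$, put $u=1/m$, $x=\psi$ and $y=\pi/2-\theta$. The curve becomes $\sin x\tan y=u$. Split it at the point where $\sin x=\tan y=\sqrt u$.

- Where $\sin x\ge\sqrt u$, we have $y=\arctan(u/\sin x)$. Hence
$$|y'|\le\frac u{\sin^2x}\le1,\qquad|y''|\le\frac u{\sin x}+\frac{2u}{\sin^3x}\le\frac3{\sin x}.$$
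- Where $\tan y\ge\sqrt u$, we have $x=\arcsin(u\cot y)$, with $u\cot y\le1/\sqrt2$ and $\sin^2y\ge2u/3$. The first two derivatives of $u\cot y$ are bounded by $3/2$ and $3/\sin y$. Hence $|x'|\le C$ and $|x''|\le C/\sin y$.

The arc thus consists of at most six pieces. Each is the graph of a function $g$ over an interval $[z_0,z_1]\subset[0,\pi/2]$, with $|g'|\le C$ and $|g''(z)|\le C/z$.

Parametrize a piece by $z(s)=z_0+(z_1-z_0)S(s)$. Since $S'^2\le\pi^2S$, we have $z'^2\le Cz$. Therefore
$$|(g\circ z)''|\le|g''(z)|\,z'^2+|g'(z)|\,|z''|\le C .$$
The first derivatives are bounded and vanish at both ends. Running the pieces one after another, each in the required direction and in an equal share of the unit time, completes the proof. ∎

## References

[1] K. Łakomy, M. M. Michałek, Robust output-feedback VFO-ADR control of underactuated spatial vehicles in the task of following non-parametrized paths, arXiv:2001.01963, 2020.

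[2] D. J. W. Belleter, M. Maghenem, C. Paliotta, K. Y. Pettersen, Observer based path following for underactuated marine vessels in the presence of ocean currents: a global approach, arXiv:1810.06974, 2018.

[3] M.-D. Hua, T. Hamel, P. Morin, C. Samson, A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones, IEEE Trans. Automat. Control 54 (2009) 1837–1853.

[4] L. Furieri, T. Stastny, L. Marconi, R. Siegwart, I. Gilitschenski, Gone with the wind: nonlinear guidance for small fixed-wing aircraft in arbitrarily strong windfields, arXiv:1609.07577, 2016.

[5] I. J. Willebeek-LeMair, C. A. Woolsey, Practical complete tracking with pivoted unidirectional actuation, arXiv:2604.05979, 2026.

[6] I. J. Willebeek-LeMair, C. A. Woolsey, Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs, arXiv:2610.31962, 2026.

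[7] A. P. Aguiar, J. P. Hespanha, P. V. Kokotović, Performance limitations in reference tracking and path following for nonlinear systems, Automatica 44 (2008) 598–610.

[8] M. Zapf, B. Andritsch, L. Fridman, M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863, 2026.

[9] J. Han, From PID to active disturbance rejection control, IEEE Trans. Ind. Electron. 56 (2009) 900–906.

[10] H. K. Khalil, L. Praly, High-gain observers in nonlinear feedback control, Int. J. Robust Nonlinear Control 24 (2014) 993–1015.

[11] N. E. Leonard, Periodic forcing, dynamics and control of underactuated spacecraft and underwater vehicles, Proc. 34th IEEE Conference on Decision and Control, 1995.

[12] A. Ali, C. Gabellieri, A. Franchi, Exact thrust-reversal limits of a bidirectional propeller under bounded motor torque, arXiv:2608.06991, 2026.

[13] Y. Yomdin, Volume growth and entropy, Israel J. Math. 57 (1987) 285–300.
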